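\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rmin}{r_{\min}}

\title{Robust Tatonnement Without a Large Market Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A price adjustment rule is a more convincing explanation of market equilibrium
if it need not be tuned to the buyers. Cole and Tao proved that tatonnement
converges linearly to an approximate equilibrium in CES Fisher markets, linear
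utilities included. They needed a large market assumption, reserve prices and
synchronous updates, and they excluded Leontief utilities.

We show that the large market assumption can be dropped if one removes the cap on
excess demand and uses the update $p_j\leftarrow p_j(1+\lambda z_j)$,
$\lambda\le 1/3$. In every Fisher market with $n$ goods and concave homothetic
utilities, and under asynchronous updates, the Eisenberg--Gale dual gap of the
current prices falls to $O(n\lambda)$ times the money scale of the market and a
logarithmic factor. This factor is bounded over time if reserve prices are
positive, and apart from it the bound is tight. For CES utilities other than
Leontief the convergence is linear. Its rate depends only on $\lambda$ and on the
strongest complementarity present, and is optimal for this rule within a factor of
two. If such a market has positive reserve prices, then the prices themselves come
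within $O(\lambda)$ of equilibrium.
\end{abstract}

\section{Introduction}

Market equilibrium is a believable prediction only if some simple process leads
there. The oldest candidate is tatonnement, in which each seller moves her price
in the direction of the excess demand for her good. In Fisher markets this process
is a descent method for a convex potential $F$, the dual of the Eisenberg--Gale
program~\cite{CCD}, and it converges quickly if the step size is small compared to
the inverse of the elasticity of demand. Sellers do not know this elasticity,
however, and a single buyer with a linear utility makes it infinite.

Cole and Tao~\cite{CT} proposed to ask only for approximate convergence. They
studied the rule $p_j\leftarrow p_j\exp(\lambda\min\{z_j,1\})$, where $z_j$ is the
excess demand, with prices kept above positive reserves. For CES utilities other
than Leontief, they proved that $F$ approaches its minimum at a linear rate, up to
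an additive error. Their theorem needs a large market assumption: in each round,
the nearly linear buyers change the spending on each good by at most about an
$\epsilon$ fraction. Their rate is proportional to the smallest reserve price
divided by the total budget, so it deteriorates as the number of goods grows.

For their rule some assumption is unavoidable. This can be seen by rescaling the
cycle in~\cite[Example 1]{CT}.

\begin{example}\label{ex:cap}
One buyer with budget $2$ has utility $x_1+x_2$, so the equilibrium prices are
$(1,1)$. Let $0<\delta<1$, let the reserve prices be at most $\delta$, and start
from $(\delta e^\lambda,\delta)$. The excess demands are $-1$ and
$2/\delta-1>1$, so the capped rule swaps the two prices, and it does so forever.
However small $\lambda$ is, the prices remain near $(\delta,\delta)$.
\end{example}

The fault lies with the cap, which makes each seller ignore most of the demand she
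sees. We therefore study the classical uncapped rule
$p_j\leftarrow p_j(1+\lambda z_j)$, with $\lambda\le1/3$. We allow the sellers to
update asynchronously, each at least once per unit of time, using the excess demand
accumulated since her previous update. We prove three results.

\begin{itemize}
\item \emph{No large market assumption is needed} (Theorem~\ref{thm:main}). For all
concave homothetic utilities, including any mixture of linear, Leontief and nested
CES buyers, the gap in $F$ at the current prices falls to $O(n\lambda M)$ times a
logarithm. Here $M$ is the scale of the budgets and prices. For CES buyers with
$-\infty<\rho_i\le1$, the initial error decays like $e^{-(1-c)\lambda t}$, where
$c\in[0,1)$ measures the strongest complementarity. In general it decays like
$1/(\lambda t)$. Reserve prices serve only to keep the logarithm from growing with
$t$. The term $n\lambda M$ and the exponent $(1-c)\lambda$ are both tight up to
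constants.

\item \emph{The price error is linear in the step size} (Theorem~\ref{thm:prices}).
With positive reserve prices and any mixture of CES buyers with
$-\infty<\rho_i\le1$, the prices converge linearly to within $O(\lambda)$ of
equilibrium. The constant here depends on the market.

\item \emph{Large markets still help} (Theorem~\ref{thm:large}). If, in addition,
updates are synchronous and the assumption of~\cite{CT} holds, then for a fixed
market and small $\lambda$ the additive error is
$O(\epsilon^2\lambda\log\frac1\lambda)$. The bound in~\cite{CT} is of order
$\epsilon^2$.
\end{itemize}

Cole and Tao asked about Leontief utilities and about asynchronous updating.
Theorem~\ref{thm:main} covers both for the uncapped rule, although with Leontief
buyers the rate it gives is not linear.

The reason the uncapped rule does well is that it can be written
$p_j\leftarrow(1-\lambda)p_j+\lambda b_j$, where $b_j$ is the spending on good $j$.
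Each price is a moving average of revenue. It can fall only by a small factor and
rise only by a small amount, however erratically the buyers behave. We do not try
to show that $F$ decreases, as it need not. Instead we follow a divergence from the
equilibrium, chosen to match $c$, which contracts at rate $(1-c)\lambda$ at all
prices, apart from an error term. The divergence is modified so that it ignores the
overshoot of a single update. This keeps the error small over short time windows as
well as long ones, which lets us pass from time averages to current prices.

\paragraph{Related work}
The closest result since~\cite{CT} is due to Nan, Gao and Kroer~\cite{NGK}. They
removed the large market assumption and the reserve prices when all buyers are
linear, or all quasi-linear, for the synchronous additive rule
$p_j\leftarrow p_j+\eta z_j$. For $\eta$ below a market-dependent threshold, they
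obtain linear convergence to within $O(\sqrt\eta)$ of the equilibrium prices, at a
rate proportional to the smallest equilibrium price. Our results allow complements
and asynchrony, and our rate does not involve the prices. With positive reserves,
Theorem~\ref{thm:prices} also removes the square root. Chen, Jiang and
So~\cite{CJS} obtain faster algorithms for linear and quasi-linear markets by
replacing tatonnement with an accelerated process.

For general homothetic utilities, Goktas, Zhao and Greenwald~\cite{GZG} prove an
$O(1/t)$ rate whose constant grows with the elasticity, so linear buyers are not
covered. Fleischer et al.~\cite{FGKKS} cover both linear and Leontief buyers, but
for averaged prices. The synchronous uncapped rule was analyzed by Avigdor-Elgrabli,
Rabani and Yadgar~\cite{ARY} for non-linear CES and nested CES--Leontief utilities.
Our model of asynchrony is that of Cole and Fleischer~\cite{CF}, without
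warehouses. Cheung and Cole~\cite{CC} proved asynchronous convergence for
non-linear CES markets, with a step size that vanishes as $\max_i\rho_i\to1$.

Several of our tools are borrowed. With synchronous updates, no reserves and prices
summing to the total budget, our rule is the Soft-Bayes algorithm of Orseau,
Lattimore and Legg~\cite{OLL}. Their regret bound already implies an $O(n\lambda)$
error for the \emph{time average} of $F$ in that case, and we adapt their
telescoping argument. We pass from averages to the last iterate by the method of
Shamir and Zhang~\cite{SZ}. Potentials that evolve continuously and do not increase
at updates come from~\cite{CF,CCR}. Our divergences are the standard
$\alpha$-divergences~\cite{Amari}, and Lemma~\ref{lem:cost} is essentially the
inequality behind the strong convexity bound of~\cite{CCD}.
Theorem~\ref{thm:prices} is similar in spirit to the perceptron cycling
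theorem~\cite{BL}.

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the model and the theorems.
Section~\ref{sec:overview} derives Theorem~\ref{thm:main} from a few lemmas, the
main two of which are proved in Section~\ref{sec:progress}.
Sections~\ref{sec:prices} and~\ref{sec:large} prove Theorems~\ref{thm:prices}
and~\ref{thm:large}, and Section~\ref{sec:discussion} lists open questions. The
remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold, logarithms are natural, and $\log^+y=\max\{\log y,0\}$.

\paragraph{Fisher market}
There are $n$ divisible goods, each in unit supply and each wanted by some buyer.
Good $j$ has a reserve price $r_j\ge0$. Buyer $i$ has a budget $e_i>0$, and
$E=\sum_ie_i$. The market is \emph{homothetic}: each utility $u_i$ is continuous,
concave, nondecreasing, homogeneous of degree one and not identically zero. A
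demand $\bx_i$ at prices $\bp$ maximizes $u_i$ subject to $\bp\cdot\bx_i\le e_i$. We
write $b_{ij}=p_jx_{ij}$ for the spending, $b_j=\sum_ib_{ij}$, and $z_j=b_j/p_j-1$
for the excess demand. Prices $\bp^*\ge\br$ are an \emph{equilibrium} if, for some
choice of demands, no good is overdemanded and every good with $p_j^*>r_j$ is sold
out.

Let $\pi_i(\bp)=\min\{\bp\cdot\bx:u_i(\bx)\ge1\}$ be the cost of one unit of
utility, so that buyer $i$ obtains utility $e_i/\pi_i(\bp)$. We use the same
potential as~\cite{CT}:
\[
F(\bp)=\sum_jp_j+\sum_ie_i\log\frac{e_i}{\pi_i(\bp)}.
\]
It is standard that $F$ is convex and that the equilibria are its minimizers over
$\bp\ge\br$ (see~\cite{Eis,CCD}). We fix an equilibrium $\bp^*$, with spending
$b^*_{ij}$. Note that $\sum_jp_j^*\le E+\sum_jr_j$. Since $\pi_i$ is nondecreasing
and homogeneous of degree one, all positive $\bq,\bq'$ satisfy
\begin{equation}\label{eq:mono}
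F(\bq')-F(\bq)\le\sum_j(q'_j-q_j)+E\max_j\log\frac{q_j}{q'_j}.
\end{equation}

\paragraph{CES utilities}
These are the utilities $u_i(\bx)=(\sum_ja_{ij}x_j^{\rho_i})^{1/\rho_i}$ with
$\rho_i\le1$. They include linear utilities ($\rho_i=1$) and, as limits,
Cobb--Douglas ($\rho_i=0$) and Leontief ($\rho_i=-\infty$) utilities. Put
$c_i=\rho_i/(\rho_i-1)$, with $c_i=-\infty$ for a linear buyer. For
$-\infty<\rho_i<1$,
\begin{equation}\label{eq:ces}
b_{ij}=e_i\,\frac{a_{ij}^{1-c_i}p_j^{c_i}}{\sum_ka_{ik}^{1-c_i}p_k^{c_i}},
\qquad
\pi_i(\bp)=\Big(\sum_ja_{ij}^{1-c_i}p_j^{c_i}\Big)^{1/c_i},
\end{equation}
except that for $c_i=0$ the cost $\pi_i$ is proportional to
$\prod_jp_j^{b_{ij}/e_i}$. For Leontief buyers and all non-CES buyers, put $c_i=1$.
Let
\[
c=\max\{0,\max_ic_i\}\in[0,1].
\]
Thus $c<1$ exactly when all buyers are CES with $-\infty<\rho_i\le1$, which is the
class treated in~\cite{CT}. Our proofs remain valid if $c$ is replaced by a larger
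number in $[0,1]$ (smaller than $1$ where $c<1$ is assumed).

\paragraph{Tatonnement}
Time is continuous. The initial prices $\bp(0)\ge\br$ are positive, and throughout
$0<\lambda\le1/3$. At each time $t$ the buyers choose demands at the posted prices
$\bp(t)$, breaking ties in any measurable way. Each seller has her own sequence of
update times, which starts at $0$, tends to infinity and has gaps of length at most
$1$. If $\tau<\tau'$ are consecutive update times for good $j$, then $p_j$ is
constant on $[\tau,\tau')$ and
\begin{equation}\label{eq:rule}
p_j(\tau')=\max\Big\{r_j,\;p_j(\tau)\Big(1+\lambda\int_\tau^{\tau'}z_j(t)\,dt\Big)\Big\}.
\end{equation}
Updates are \emph{synchronous} if they occur exactly at the integer times and
demands are constant in between. Then $p_j^{t+1}=\max\{r_j,p_j^t(1+\lambda z_j^t)\}$.

\paragraph{Notation}
Let $\mu=(1-c)\lambda$, $\rmin=\min_jr_j$, and
\[
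M=2\max\Big\{\sum_jp_j(0),\,E+\sum_jr_j\Big\},\quad
\kappa_0=\max\Big\{1,\max_j\frac{p_j^*}{p_j(0)}\Big\},\quad
\kappa=\max_j\frac{p_j^*}{r_j},
\]
with $\kappa=\infty$ if $\rmin=0$. Then $\kappa\ge\kappa_0$. Let
$\phi(y)=(y^c-1)/c$, read as $\log y$ when $c=0$. This function is increasing, and
$\log y\le\phi(y)\le y-1$. Define
\[
d(q,p)=\int_p^q\phi(q/w)\,dw\ \ge0,\qquad D(\bq,\bp)=\sum_jd(q_j,p_j),\qquad
D_0=D(\bp^*,\bp(0)).
\]
The function $d$ is convex in $p$, and
\begin{equation}\label{eq:d}
\partial_p\,d(q,p)=-\phi(q/p),\qquad (1-c)\,d(q,p)=q-p-p\,\phi(q/p).
\end{equation}
(The two sides of the second identity agree at $p=q$ and have the same derivative
in $p$.) For $c=1$ we have $d(q,p)=q\log(q/p)-q+p$, so
$D_0\le M(1+\log\kappa_0)$. For $\frac12\le c<1$, the bound $\phi\ge-2$ gives
$(1-c)D_0\le M$.

We can now state the main result.

\begin{theorem}\label{thm:main}
In every homothetic Fisher market, with any reserve prices $\br\ge0$, any step size
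$\lambda\le1/3$ and any update times as above, rule~\eqref{eq:rule} satisfies, for
all $T\ge1/\lambda$,
\[
F(\bp(T))-F(\bp^*)\le\Gamma(T)+40\,n\lambda M\,
\log\min\Big\{\kappa_0T,\ \frac{\kappa}{\lambda^2}\Big\},
\]
where
\[
\Gamma(T)=\frac{(1-c)D_0}{e^{(1-c)\lambda T}-1}\quad\text{if }c<1,
\qquad\qquad
\Gamma(T)=\frac{D_0}{\lambda T}\quad\text{if }c=1.
\]
\end{theorem}

With a suitable $\lambda$, the gap is therefore at most $\delta M$ at a time
$\widetilde O(n/\delta^2)$ in every homothetic market, and at a time
$\widetilde O(n/((1-c)\delta))$ when $c<1$. The hidden factors are polylogarithmic
in $n$, $1/\delta$ and $\kappa_0$, and in the second case in $1/(1-c)$.

\begin{theorem}\label{thm:prices}
Suppose that $c<1$ and $\rmin>0$, and let $K=M/\rmin$. For any $\lambda\le1/3$, any
update times as above and all $t\ge0$,
\[
\|\bp(t)-\bp^*\|_2\le3K^2e^{-(1-c)\lambda t/2}\,\|\bp(0)-\bp^*\|_2
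+\frac{36K^5M}{1-c}\,\lambda.
\]
\end{theorem}

The next proposition shows that the error term in Theorem~\ref{thm:main} is tight
up to the logarithm, and that the power of $\lambda$ in Theorem~\ref{thm:prices} is
the best possible. On letting $\lambda\to0$ with $\lambda T$ fixed, it also shows
that the exponent in $\Gamma$ cannot be more than doubled.

\begin{proposition}\label{prop:lower}
Let updates be synchronous.
\begin{enumerate}
\item[(a)] For every $n\ge2$ there are a linear market and initial prices, with
$M=2E$, such that $F(\bp(t))-F(\bp^*)\ge(n-1)\lambda E/2$ for all $t$. There is also
a linear instance with $K=12$ and $\|\bp(t)-\bp^*\|_2\ge\lambda M/12$ for all $t$.
\item[(b)] For every $c\in[0,1)$ there are a CES market and initial prices, not
depending on $\lambda$, such that
$F(\bp(t))-F(\bp^*)\ge\frac{1-c}4(1-\mu)^{2t}$ for all integers $t\ge0$.
\end{enumerate}
\end{proposition}

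Our last theorem concerns the setting of Cole and Tao. We impose their condition on
the run of our rule.

\begin{assume}[Large market~\cite{CT}]\label{ass:large}
Updates are synchronous, and there are $0<\sigma<1$ and $\epsilon\ge0$ with
$\sum_{i:\rho_i\ge\sigma}|b_{ij}^t-b_{ij}^{t+1}|\le\epsilon(b_j^t+r_j)$ for all $j$
and $t$.
\end{assume}

\begin{theorem}\label{thm:large}
Suppose that $c<1$, $\rmin>0$ and Assumption~\ref{ass:large} holds. Let
$\beta=\max\{1,\frac\sigma{1-\sigma}\}$, and suppose that $\lambda\le\frac13$ and
$\beta\lambda+\epsilon\le\frac12$. Put $H=1+\beta\lambda E/\rmin$, $A=6H\kappa^c$
and $\alpha=\min\{(1-c)\lambda,\frac1{2A}\}$. Then for all integers $T\ge1/\lambda$,
\[
F(\bp^T)-F(\bp^*)\le9(1-\alpha)^T\big(D_0+F(\bp^0)-F(\bp^*)\big)
+O\Big(\frac{\lambda\epsilon^2M}{\alpha}\Big)
\min\Big\{1,\ \lambda A\log\frac1\lambda\Big\},
\]
where the implied constant is absolute.
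\end{theorem}

\paragraph{Remark}
The theorem of~\cite{CT} has a rate
$\alpha'\le\frac{\lambda\rmin}E\min\{1-c,\frac2\kappa\}$ and an additive error of
order at least $\lambda\epsilon^2M/\alpha'$. It assumes $E\ge\max_jr_j$, and our
conditions on $\lambda$ and $\epsilon$ hold whenever $\alpha'>0$. In that case
$H\le3E/(2\rmin)$, so $\alpha\ge\alpha'/12$. Thus neither our rate nor our error is
worse by more than a constant factor. For small $\lambda$, the rate is better by a
factor of at least $E/\rmin$, and the error gains the further factor
$\lambda A\log\frac1\lambda$.

\section{An Overview of the Analysis}\label{sec:overview}

The proof of Theorem~\ref{thm:main} rests on two bounds. Lemma~\ref{lem:progress}
shows that $F$ is small on average, and Lemma~\ref{lem:rebound} shows that once $F$
is small it cannot rise by much. The buyers enter only through~\eqref{eq:mono} and
the following inequality.

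\begin{lemma}\label{lem:cost}
Let $\bp,\bq$ be positive, and let $b_{ij}$ be the spending in any demands at $\bp$.
Then $e_i\log\frac{\pi_i(\bq)}{\pi_i(\bp)}\le\sum_jb_{ij}\,\phi(q_j/p_j)$ for every
buyer $i$. Consequently,
\[
F(\bp)-F(\bq)\le\sum_j\big[b_j\,\phi(q_j/p_j)+p_j-q_j\big].
\]
\end{lemma}

To handle asynchrony we follow the \emph{pending price}
\[
v_j(t)=p_j(t)+\lambda\int_{\tau}^t\big(b_j(t')-p_j(t')\big)\,dt',
\]
where $\tau\le t$ is the latest update time of good $j$. Between updates
$\dot v_j=\lambda(b_j-p_j)$. At an update, $v_j$ is raised to $r_j$ if it is
smaller, and is then posted.

\begin{lemma}\label{lem:basic}
The following hold at all times.
\begin{enumerate}
\item[(a)] $(1-\lambda)p_j\le v_j\le p_j+\lambda E$, and $\sum_jp_j\le M$.
\item[(b)] If $\tau<\tau'$ are consecutive update times of good $j$ and
$\tau\le t<\tau'$, then $v_j(t)\le e^{2\lambda(\tau'-\tau)}p_j(\tau')$. In
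particular this bounds $p_j(\tau)=v_j(\tau)$.
\item[(c)] If $s\le t\le s+1$, then $F(\bp(t))\le F(\bp(s))+3\lambda M$.
\end{enumerate}
\end{lemma}

Given a comparison vector $\bq$, we discount the first $\lambda E$ of any overshoot
above $q_j$. Let
\[
m_j=\begin{cases}
v_j&\text{if }v_j\le q_j,\\
q_j&\text{if }q_j<v_j\le q_j+\lambda E,\\
v_j-\lambda E&\text{otherwise,}
\end{cases}
\qquad\text{and}\qquad
\Phi_\bq(t)=\sum_jd(q_j,m_j(t)).
\]

\begin{lemma}[Progress]\label{lem:progress}
Let $\bq\ge\br$ be positive, with $\sum_jq_j\le M$. For $0\le s\le T$ and
$0\le\nu\le\mu$,
\begin{multline*}
\int_s^Te^{-\nu(T-t)}\big[F(\bp(t))-F(\bq)\big]\,dt\\
\le\frac{e^{-\nu(T-s)}}\lambda\,\Phi_\bq(s)+n\lambda M\big(4(T-s)+2\big)
+E\sum_j\log^+\frac{q_j}{p_j(s)}.
\end{multline*}
\end{lemma}

\begin{lemma}\label{lem:rebound}
For $0\le s\le T$, we have
$F(\bp(T))\le F(\bp(s))+8n\lambda M\big(2+\log^+(T-s)\big)$.
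\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $G(t)=F(\bp(t))-F(\bp^*)$, and suppose for now that $\bp^*$ is positive.

Let $1/\lambda\le T_0\le T$. We apply Lemma~\ref{lem:progress} on $[0,T_0]$ with
$\bq=\bp^*$ and $\nu=\mu$. As $m_j(0)$ lies between $p_j^*$ and $p_j(0)$, we have
$\Phi_\bq(0)\le D_0$. The total weight is
\[
S=\int_0^{T_0}e^{-\mu(T_0-t)}dt\ge\frac{T_0}{1+\mu T_0}\ge\frac1{2\lambda},
\]
and $e^{-\mu T_0}D_0/(\lambda S)=\Gamma(T_0)$. Dividing by $S$, and using $T_0\ge3$
and $E\le M/2$, we find a time $s\le T_0$ with
\begin{equation}\label{eq:good}
G(s)\le\Gamma(T_0)+n\lambda M\big(5+5\mu T_0+\log\kappa_0\big).
\end{equation}

If $\mu T\le2\log\frac1\lambda$, take $T_0=T$. Otherwise $c<1$. In this case we
use~\eqref{eq:good} with $c$ replaced by $c'=\max\{c,\frac12\}$, and so with $\mu$
replaced by $\mu'=(1-c')\lambda\ge\mu/2$. Take $T_0=\frac1{\mu'}\log\frac1\lambda$,
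which lies in $[1/\lambda,T]$. Since $c'\ge\frac12$, the first term
of~\eqref{eq:good} is at most $M/(\frac1\lambda-1)\le2\lambda M$. In both cases
\[
G(s)\le\Gamma(T)+n\lambda M\big(5+10\log\tfrac1\lambda+\log\kappa_0\big).
\]
Now apply Lemma~\ref{lem:rebound}. As $1\le\log\frac1\lambda\le\log T$, we get
$G(T)\le\Gamma(T)+40n\lambda M\log(\kappa_0T)$.

It remains to treat the case $\kappa/\lambda^2<\kappa_0T$. Then $\rmin>0$ and
$T>\lambda^{-2}$. Apply Lemma~\ref{lem:progress} on $[s,T]$, where
$s=T-\lambda^{-2}$, with $\bq=\bp^*$, with $c$ replaced by $1$, and with $\nu=0$. By
Lemma~\ref{lem:basic}(a), $\frac23r_j\le m_j\le\max\{p_j^*,p_j\}$. Hence
$\Phi_\bq(s)\le\sum_j\big(p_j^*\log\frac{3\kappa}2+p_j(s)\big)\le M(2+\log\kappa)$.
So the average of $G$ over $[s,T]$ is at most $n\lambda M(7+2\log\kappa)$. By
Lemma~\ref{lem:rebound},
\[
G(T)\le n\lambda M\big(23+2\log\kappa+8\log\lambda^{-2}\big)
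\le40\,n\lambda M\log(\kappa/\lambda^2).
\]

Finally, $\bp^*$ can have a zero entry only if $c=1$ and $\rmin=0$. In that case run
the argument for $T_0=T$ with $\bq=\bp^*+\delta\mathbf 1$ in place of $\bp^*$. Since
$F(\bq)\le F(\bp^*)+n\delta$, the result follows as $\delta\to0$.
\end{proof}

\section{The Proofs of Lemmas~\ref{lem:progress} and~\ref{lem:rebound}}
\label{sec:progress}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Write $\Phi=\Phi_\bq$ and $y_j=q_j/m_j$. An update changes $v_j$ only by raising it
to $r_j\le q_j$, and this does not increase $\Phi$. As a function of $v_j$, the term
$d(q_j,m_j)$ has derivative $-\phi(y_j)$. This is true in the middle range too,
because $\phi(1)=0$. So for almost all $t$,
\[
\dot\Phi=-\lambda\sum_j(b_j-p_j)\,\phi(y_j).
\]

The buyers respond to $p_j$ and not to $m_j$. We therefore compare $\bp$ with the
vector $\bq'$ given by $q'_j=p_jy_j$. Adding Lemma~\ref{lem:cost} for
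$F(\bp)-F(\bq')$ to~\eqref{eq:mono} gives
\[
F(\bp)-F(\bq)\le\sum_j\big[b_j\phi(y_j)+p_j-q_j\big]+E\max_j\log\frac{m_j}{p_j}.
\]
By~\eqref{eq:d}, $(1-c)\Phi=\sum_j[q_j-m_j-m_j\phi(y_j)]$. Therefore
\begin{equation}\label{eq:evi}
\frac{\dot\Phi}\lambda+(1-c)\Phi+F(\bp)-F(\bq)
\le\sum_j(p_j-m_j)\big(1+\phi(y_j)\big)+E\sum_j\log^+\frac{m_j}{p_j}.
\end{equation}
We bound the two sums on the right in turn.

\smallskip\noindent\emph{The first sum.} We use Lemma~\ref{lem:basic}(a). If
$v_j\le q_j$, then $1\le1+\phi(y_j)\le y_j$ and $p_j-m_j\le\frac32\lambda m_j$, so
the $j$th term is at most $\frac32\lambda q_j$. In the middle range $\phi(y_j)=0$.
In the upper range $\phi(y_j)\le0$ and $p_j-m_j\ge0$. In both of these ranges the
term is thus at most $p_j-m_j\le p_j-v_j+\lambda E\le\lambda(p_j+E)$. The first sum
is at most $\lambda(\frac32M+M+nE)\le3n\lambda M$.

\smallskip\noindent\emph{The second sum.} Let $\tau<\tau'$ be consecutive update
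times of good $j$. Put $h=\log^+\frac{q_j}{p_j(\tau)}$ and
$h'=\log^+\frac{q_j}{p_j(\tau')}$. We claim that on $[\tau,\tau')$,
\begin{equation}\label{eq:tel}
\log^+\frac{m_j}{p_j}\le h-h'+2\lambda(\tau'-\tau).
\end{equation}
Lemma~\ref{lem:basic}(b) gives $\log^+\frac{q_j}{v_j}\ge h'-2\lambda(\tau'-\tau)$
throughout the interval. At time $\tau$ this says that the right side
of~\eqref{eq:tel} is nonnegative. If $p_j\ge q_j$, then
$m_j\le\max\{q_j,v_j-\lambda E\}\le p_j$, and the left side is zero. If $p_j<q_j$,
then $v_j<q_j+\lambda E$, so $m_j=\min\{v_j,q_j\}$ and
$\log\frac{m_j}{p_j}=h-\log^+\frac{q_j}{v_j}$. This proves~\eqref{eq:tel}.

The interval has length at most $1$, so the right side of~\eqref{eq:tel} also bounds
the integral of the left side over the interval. The intervals that meet $[s,T]$
have total length at most $T-s+2$. Summing over them, the terms $h-h'$ telescope:
\[
\int_s^T\log^+\frac{m_j}{p_j}\,dt\le\log^+\frac{q_j}{p_j(s)}+2\lambda(T-s+2).
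\]

To finish, replace $1-c$ in~\eqref{eq:evi} by $\nu/\lambda\le1-c$, multiply by
$e^{-\nu(T-t)}\le1$ and integrate over $[s,T]$. The lemma follows from
$\Phi(T)\ge0$ and $2E\le M$.
\end{proof}

The last term in Lemma~\ref{lem:progress} vanishes when $\bq=\bp(s)$. This is the
purpose of discounting the overshoot, and it allows the argument of~\cite{SZ} to be
applied with no bound on the demands.

\begin{proof}[Proof of Lemma~\ref{lem:rebound}]
By Lemma~\ref{lem:basic}(c) we may assume that $T-s\ge1$. Let $B=8n\lambda M$. For
$1\le\ell\le T$, let $\bar F(\ell)$ be the average of $F(\bp(t))$ over
$[T-\ell,T]$.

Take $\bq=\bp(T-\ell)$. At time $T-\ell$, Lemma~\ref{lem:basic}(a) gives
$(1-\lambda)q_j\le m_j\le q_j$. So
$d(q_j,m_j)\le(q_j-m_j)(q_j/m_j-1)\le2\lambda^2q_j$, and
$\Phi_\bq(T-\ell)\le2\lambda^2M$. Lemma~\ref{lem:progress} with $\nu=0$ now yields
\[
\bar F(\ell)\le F(\bp(T-\ell))+B.
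\]
Hence $\bar F'(\ell)=\big(F(\bp(T-\ell))-\bar F(\ell)\big)/\ell\ge-B/\ell$ for
almost all $\ell$. Integrating from $1$ to $T-s$,
\[
\bar F(1)\le\bar F(T-s)+B\log(T-s)\le F(\bp(s))+B+B\log(T-s).
\]
Finally, $F(\bp(T))\le\bar F(1)+3\lambda M$ by Lemma~\ref{lem:basic}(c).
\end{proof}

\section{Bounding the Distance to the Equilibrium Prices}\label{sec:prices}

As $F$ may grow only quadratically near $\bp^*$, a gap of order $\lambda$ gives a
distance of order $\sqrt\lambda$. To prove Theorem~\ref{thm:prices}, we replace
$\bv$ by a vector $\bw$ within $O(\lambda)$ of it, in which nearly equal ratios
$v_j/p_j^*$ have been merged. The buyers of substitutes then cause no error at all,
because only the order of the ratios matters to their contribution. The buyers of
complements have smooth demands, so they barely notice the replacement.

If $\lambda>1/(4K^3)$ the theorem is trivial, since $\|\bp(t)-\bp^*\|_2\le2M$. So
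assume that $\zeta=2\lambda K^3\le\frac12$. Add a dummy index $0$, with the
convention $v_0/p_0^*=p_0/p_0^*=1$. Let $\omega_0=M$, $\omega_j=p_j^*$ for $j\ge1$,
and $\gamma=\lambda K/\rmin$. For an antisymmetric matrix
$f=(f_{jk})_{0\le j,k\le n}$ with entries in $[-1,1]$, put $\theta_0=1$ and
\[
\theta_j=\frac{v_j}{p_j^*}-\gamma\sum_{k=0}^n\omega_kf_{jk},\qquad
w_j=\theta_j\,p_j^*\qquad(1\le j\le n).
\]
We only consider vectors $\bv$ with $|v_j-p_j|\le\lambda M$ for all $j$, which holds
for the pending prices by Lemma~\ref{lem:basic}(a). Then, for every $f$,
\begin{equation}\label{eq:close}
|w_j-p_j|\le\lambda M+\gamma M^2\le\zeta\rmin\le\zeta p_j,
\end{equation}
and in particular $w_j\in[\rmin/2,2M]$. Our potential is
\[
\Psi(\bv)=\min_fD(\bp^*,\bw).
\]
From now on $f$ is a minimizer, and $\eta_j=\phi(1/\theta_j)$. Along a Lipschitz
path $\bv(\cdot)$ the function $\Psi$ is Lipschitz. It is touched from above by the
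smooth function obtained by freezing $f$, so almost everywhere
\begin{equation}\label{eq:dpsi}
\dot\Psi=-\sum_{j\ge1}\eta_j\dot v_j.
\end{equation}

\begin{claim}\label{clm:order}
Let $0\le j,k\le n$. If $\theta_j>\theta_k$, then
$v_j/p_j^*>v_k/p_k^*+2\lambda K$, and hence $p_j/p_j^*>p_k/p_k^*$.
\end{claim}

\begin{proof}
The derivative of $D(\bp^*,\bw)$ with respect to $f_{jk}=-f_{kj}$ is
$\gamma\omega_j\omega_k(\eta_j-\eta_k)$. So $f_{jk}=1$ for every pair with
$\theta_j>\theta_k$.

Suppose that $j,k\ge1$. For each index $l$, either $\theta_l<\theta_j$ and
$f_{jl}=1$, or $\theta_l>\theta_k$ and $f_{kl}=-1$. Thus $f_{jl}-f_{kl}\ge0$, and
this difference equals $1$ for $l=j$ and for $l=k$. So
$\sum_l\omega_l(f_{jl}-f_{kl})\ge2\rmin$. If $k=0$, then
$\sum_l\omega_lf_{jl}\ge M-\sum_{l\ne0,j}p_l^*\ge M/2+p_j^*\ge2\rmin$, and the case
$j=0$ is symmetric. In each case $v_j/p_j^*-v_k/p_k^*>2\gamma\rmin=2\lambda K$. The
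last assertion holds because $|v_l-p_l|/p_l^*\le\lambda K$.
\end{proof}

\begin{lemma}\label{lem:drift}
$\sum_{j\ge1}(b_j-p_j)\eta_j\ge(1-c)\Psi-3\zeta M\max_j|\eta_j|$.
\end{lemma}

\begin{proof}
In this proof all sums over goods exclude the index $0$.

\smallskip\noindent\textbf{Case 1}: buyers with $c_i\le0$. Suppose that
$\eta_j<\eta_k$. Then $p_j/p_j^*>p_k/p_k^*$ by Claim~\ref{clm:order}, and it follows
that $b_{ij}b_{ik}^*\le b_{ik}b_{ij}^*$. For finite $c_i$ this is immediate
from~\eqref{eq:ces}. For a linear buyer the left side is zero: if she bought $j$ at
$\bp$ and $k$ at $\bp^*$, we would have $p_j/p_k\le a_{ij}/a_{ik}\le p_j^*/p_k^*$.
Therefore
\[
e_i\sum_j(b_{ij}-b_{ij}^*)\eta_j
=\sum_{(j,k):\,\eta_j<\eta_k}(\eta_k-\eta_j)(b_{ik}b_{ij}^*-b_{ij}b_{ik}^*)\ge0.
\]
As $\eta_j\ge-\log\theta_j\ge1-\theta_j$, we get
$\sum_jb_{ij}\eta_j\ge\sum_jb_{ij}^*(1-\theta_j)$.

\smallskip\noindent\textbf{Case 2}: buyers with $0<c_i<1$. Let $\hat b_{ij}$ be the
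spending at prices $\bw$. Applying Lemma~\ref{lem:cost} first at $\bw$ and then at
$\bp^*$,
\[
\sum_j\hat b_{ij}\eta_j\ge e_i\log\frac{\pi_i(\bp^*)}{\pi_i(\bw)}
\ge-\sum_jb_{ij}^*\phi(\theta_j)\ge\sum_jb_{ij}^*(1-\theta_j).
\]
By~\eqref{eq:ces} and~\eqref{eq:close}, $b_{ij}$ and $\hat b_{ij}$ differ by a
factor of at most $\frac{1+\zeta}{1-\zeta}$. So
$\sum_j|b_{ij}-\hat b_{ij}|\le4\zeta e_i$.

\smallskip
Summing over all buyers gives
$\sum_jb_j\eta_j\ge\sum_jb_j^*(1-\theta_j)-4\zeta E\max_j|\eta_j|$. If
$b_j^*\ne p_j^*$, then $b_j^*<p_j^*=r_j\le p_j$, and Claim~\ref{clm:order} rules out
$\theta_0>\theta_j$. So $b_j^*(1-\theta_j)\ge p_j^*(1-\theta_j)=p_j^*-w_j$ for every
$j$. Also $\sum_j|p_j-w_j|\le\zeta M$ by~\eqref{eq:close}. Hence
\[
\sum_j(b_j-p_j)\eta_j\ge\sum_j(p_j^*-w_j-w_j\eta_j)-3\zeta M\max_j|\eta_j|,
\]
and the sum on the right equals $(1-c)\Psi$ by~\eqref{eq:d}.
\end{proof}

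\begin{proof}[Proof of Theorem~\ref{thm:prices}]
First, $\Psi$ does not increase at updates. An update can only raise a coordinate
$v_j$ to $r_j$. Make this change continuously, one coordinate at a time. The vector
$\bv$ stays within $\lambda M$ of the old posted prices in each coordinate, and
$v_j\le p_j^*$ throughout. So $\theta_j\le1$ by Claim~\ref{clm:order}, that is,
$\eta_j\ge0$, and~\eqref{eq:dpsi} applies.

For $w\in[\rmin/2,2M]$, the second derivative of $d(p_j^*,w)$ is $(p_j^*/w)^c/w$,
which lies between $1/(4KM)$ and $2K^2/M$. Hence, in this range,
\begin{equation}\label{eq:quad}
\frac{(w-p_j^*)^2}{8KM}\le d(p_j^*,w)\le\frac{K^2}M(w-p_j^*)^2,\qquad
\phi(p_j^*/w)^2\le\frac{4K^2}M\,d(p_j^*,w).
\end{equation}
In particular $\max_j|\eta_j|\le2K\sqrt{\Psi/M}$. By~\eqref{eq:dpsi} and
Lemma~\ref{lem:drift},
\[
\dot\Psi\le-\mu\Psi+12\lambda^2K^4\sqrt{M\Psi}
\]
almost everywhere. Where $\Psi>0$ this is a linear differential inequality for
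$\sqrt\Psi$, and it gives
\[
\sqrt{\Psi(t)}\le e^{-\mu t/2}\sqrt{\Psi(0)}+\frac{12\lambda K^4\sqrt M}{1-c}.
\]
Choosing $f=0$ in the definition of $\Psi$ and using~\eqref{eq:quad} shows that
$\Psi(0)\le\frac{K^2}M\|\bp(0)-\bp^*\|_2^2$. By~\eqref{eq:close}
and~\eqref{eq:quad}, $\|\bp(t)-\bp^*\|_2\le\zeta M+\sqrt{8KM\,\Psi(t)}$. The theorem
follows, since $\sqrt8<3$ and $2+12\sqrt8<36$.
\end{proof}

\section{Large Markets}\label{sec:large}

In this section the hypotheses of Theorem~\ref{thm:large} are in force. Let
$G_t=F(\bp^t)-F(\bp^*)\ge0$ and $N=8\lambda\epsilon^2M$. The first assertion of the
next lemma adapts the descent estimate of~\cite{CT} to the uncapped rule. The second
uses that estimate to pay for the discretization error.

\begin{lemma}\label{lem:step}
We have $G_t-G_{t+1}+N\ge0$. Moreover, if $\bq\ge\br$ and
$q_j\le Y\min\{p_j^t,p_j^{t+1}\}$ for all $j$, then
\[
D(\bq,\bp^{t+1})\le(1-\mu)D(\bq,\bp^t)-\lambda\big(F(\bp^t)-F(\bq)\big)
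+6\lambda HY^c\,(G_t-G_{t+1}+N).
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and mark time $t+1$ with a prime. Let $\xi_j=p'_j/p_j-1$ and
$\chi_j=\xi_j/(1+\beta\xi_j)$. Each of these is zero or has the sign of $z_j$. Also
$|\xi_j|\le\lambda|z_j|$ and $-\lambda\le\xi_j\le\lambda E/\rmin$, so
$|\xi_j|/H\le|\chi_j|\le2|\xi_j|$.

If $\rho_i<\sigma$, then $c_i\ge-\beta$. By~\eqref{eq:ces},
$\pi_i(\bp')/\pi_i(\bp)$ is the power mean of order $c_i$ of the numbers $1+\xi_j$,
with weights $b_{ij}/e_i$. It is at least their mean of order $-\beta$. Using
$\log x\le x-1$ and then Bernoulli's inequality,
\[
e_i\log\frac{\pi_i(\bp')}{\pi_i(\bp)}
\ge\sum_jb_{ij}\frac{1-(1+\xi_j)^{-\beta}}\beta\ge\sum_jb_{ij}\chi_j.
\]
If $\rho_i\ge\sigma$, Lemma~\ref{lem:cost} at $\bp'$ and the bound $\phi(y)\le y-1$
show that the same quantity is at least
$\sum_jb'_{ij}\frac{\xi_j}{1+\xi_j}\ge\sum_jb'_{ij}\chi_j$. By
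Assumption~\ref{ass:large},
\[
G_t-G_{t+1}\ge\sum_j\big[b_j\chi_j-p_j\xi_j-\epsilon(b_j+r_j)|\chi_j|\big].
\]
Here $b_j\chi_j-p_j\xi_j=p_j\chi_j(z_j-\beta\xi_j)\ge(1-\beta\lambda)p_j|\chi_jz_j|$
and $b_j+r_j\le p_j(2+|z_j|)$. So the $j$th term is at least
$p_j|\chi_j|(\frac12|z_j|-2\epsilon)$. As $|\chi_j|\le2\lambda|z_j|$, we have
$|\chi_j|(2\epsilon-\frac14|z_j|)\le8\lambda\epsilon^2$. Therefore
\begin{equation}\label{eq:descent}
\sum_jp_j|\chi_jz_j|\le4(G_t-G_{t+1}+N),
\end{equation}
which proves the first assertion.

Next, by convexity,
\[
D(\bq,\bp')-D(\bq,\bp)\le-\sum_j(p'_j-p_j)\,\phi(q_j/p'_j)
\le-\lambda\sum_jp_jz_j\,\phi(q_j/p'_j).
\]
The second inequality holds because $p'_j-p_j\ge\lambda p_jz_j$, with equality
unless $p'_j=r_j\le q_j$. Now
$|\phi(q_j/p'_j)-\phi(q_j/p_j)|\le Y^c|\log(1+\xi_j)|\le\frac32Y^cH|\chi_j|$. Also,
by Lemma~\ref{lem:cost} and~\eqref{eq:d},
\[
\sum_jp_jz_j\,\phi(q_j/p_j)\ge F(\bp)-F(\bq)+(1-c)D(\bq,\bp).
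\]
Together with~\eqref{eq:descent}, these bounds give the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $V_t=D(\bp^*,\bp^t)+\lambda AG_t$. Apply Lemma~\ref{lem:step} with $\bq=\bp^*$
and $Y=\kappa$. Since $\alpha\le\mu$ and $\alpha A\le\frac12$,
\begin{equation}\label{eq:V}
V_{t+1}\le(1-\alpha)V_t-\tfrac\lambda2G_t+\lambda AN.
\end{equation}
Hence $V_t\le(1-\alpha)^tV_0+\lambda AN/\alpha$. If $\lambda A\ge1$, dividing by
$\lambda A$ proves the theorem.

Suppose that $\lambda A<1$, and let $k=\lfloor1/\lambda\rfloor$. Then
$\lambda k\ge\frac34$ and $(1-\alpha)^{-k}\le(1-\lambda)^{-k}\le\frac{27}8$.
Summing~\eqref{eq:V} over $T-k\le t<T$, we find an $s$ in this range with
\[
G_s\le\tfrac83V_{T-k}+2AN\le9(1-\alpha)^T(D_0+G_0)+5\lambda AN/\alpha.
\]
It remains to bound $G_T-G_s$. By Lemma~\ref{lem:step} it is at most
$kN\le N/\alpha$.

For a second bound, let $1\le\ell\le k$. Sum Lemma~\ref{lem:step} over
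$T-\ell\le t<T$ with $\bq=\bp^{T-\ell}$ and $Y=\frac{27}8$, noting that
$6HY^c\le4A$. This gives
$\sum_{t=T-\ell}^{T-1}(G_t-G_{T-\ell})\le4A(G_{T-\ell}-G_T+\ell N)$, and so
\[
U_\ell:=\frac{4AG_T+\sum_{t=T-\ell}^{T-1}G_t}{4A+\ell}\le G_{T-\ell}+4AN.
\]
Put $U_0=G_T$. From $(4A+\ell)U_\ell=(4A+\ell-1)U_{\ell-1}+G_{T-\ell}$ we get
$U_{\ell-1}\le U_\ell+4AN/\ell$. Summing over $\ell\le T-s$ yields
$G_T-G_s\le4AN(2+\log k)$. As $\alpha\le\lambda$, this is
$O(\lambda A\log\frac1\lambda)\cdot N/\alpha$, which completes the proof.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} differ by a logarithmic
factor. For a fixed market with $c<1$ and positive reserves,
Theorem~\ref{thm:prices} and~\eqref{eq:mono} remove this factor, at the cost of a
polynomial in $K$ and a factor $1/(1-c)$. Is the error $O(n\lambda M)$ in all such
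markets? We have not tried to optimize the powers of $K$, and we do not know whether
Theorem~\ref{thm:prices} needs reserve prices.

Our asynchronous model leaves out the warehouses of the Ongoing Market~\cite{CF}.
It would be interesting to know whether stocks can be kept bounded as well, when
some buyers are linear and others buy complements.

\begin{thebibliography}{99}

\bibitem{Amari} S.~Amari. \emph{Differential-Geometrical Methods in Statistics}.
Springer, 1985.

\bibitem{ARY} N.~Avigdor-Elgrabli, Y.~Rabani, and G.~Yadgar. Convergence of
t\^atonnement in Fisher markets. arXiv:1401.6637, 2014.

\bibitem{BL} H.~D. Block and S.~A. Levin. On the boundedness of an iterative
procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math.
Soc.}, 26:229--235, 1970.

\bibitem{CJS} H.~Chen, C.~Jiang, and A.~M.-C. So. Accelerated price adjustment for
Fisher markets with exact recovery of competitive equilibrium. arXiv:2510.07759,
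2025.

\bibitem{CC} Y.~K. Cheung and R.~Cole. Amortized analysis of asynchronous price
dynamics. In \emph{ESA}, 2018.

\bibitem{CCD} Y.~K. Cheung, R.~Cole, and N.~Devanur. Tatonnement beyond gross
substitutes? Gradient descent to the rescue. In \emph{STOC}, pages 191--200, 2013.

\bibitem{CCR} Y.~K. Cheung, R.~Cole, and A.~Rastogi. Tatonnement in ongoing markets
of complementary goods. In \emph{EC}, pages 337--354, 2012.

\bibitem{CF} R.~Cole and L.~Fleischer. Fast-converging tatonnement algorithms for
one-time and ongoing market problems. In \emph{STOC}, pages 315--324, 2008.

\bibitem{CT} R.~Cole and Y.~Tao. Balancing the robustness and convergence of
tatonnement. arXiv:1908.00844, 2019.

\bibitem{Eis} E.~Eisenberg. Aggregation of utility functions. \emph{Management
Science}, 7(4):337--350, 1961.

\bibitem{FGKKS} L.~Fleischer, R.~Garg, S.~Kapoor, R.~Khandekar, and A.~Saberi. A
fast and simple algorithm for computing market equilibria. In \emph{WINE}, 2008.

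\bibitem{GZG} D.~Goktas, J.~Zhao, and A.~Greenwald. T\^atonnement in homothetic
Fisher markets. arXiv:2306.04890, 2023.

\bibitem{NGK} T.~Nan, Y.~Gao, and C.~Kroer. On the convergence of t\^atonnement for
linear Fisher markets. In \emph{AAAI}, 2025. arXiv:2406.12526.

\bibitem{OLL} L.~Orseau, T.~Lattimore, and S.~Legg. Soft-Bayes: Prod for mixtures of
experts with log-loss. In \emph{ALT}, 2017. arXiv:1901.02230.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. In \emph{ICML},
2013.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $y_j=q_j/p_j$, and consider power means of the $y_j$ with weights $b_{ij}/e_i$.
For any buyer, $\pi_i(\bq)\le\bq\cdot\bx_i/u_i(\bx_i)$ and
$u_i(\bx_i)=e_i/\pi_i(\bp)$, so the ratio $\pi_i(\bq)/\pi_i(\bp)$ is at most the mean
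of order $1$. If $-\infty<c_i<1$, the ratio equals the mean of order $c_i$,
by~\eqref{eq:ces}. For a linear buyer, $\pi_i(\bq)\le q_j/a_{ij}=y_j\pi_i(\bp)$
whenever $b_{ij}>0$, so the ratio is at most every mean.

In all cases the ratio is at most the mean $\bar y$ of order $c$, and
$\log\bar y\le\phi(\bar y)=\sum_j\frac{b_{ij}}{e_i}\phi(y_j)$. Summing over the
buyers gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The latest update of each good lies at most one time unit in the past, and the
buyers spend $E$ per unit of time. This gives $v_j\ge(1-\lambda)p_j$ and
$\sum_j(v_j-p_j)^+\le\lambda E$. The quantity $W=\sum_j(v_j-r_j)^+$ is unchanged by
updates, and almost everywhere
\[
\dot W=\lambda\sum_{j:\,v_j>r_j}(b_j-p_j)\le\lambda\big((1+\lambda)E-W\big).
\]
So $W\le\max\{W(0),(1+\lambda)E\}$, and
$\sum_jv_j\le W+\sum_jr_j\le(1+\lambda)M/2$. Hence
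$\sum_jp_j\le\frac{1+\lambda}{2(1-\lambda)}M\le M$.

(b) Let $\delta=\tau'-\tau$. As $\dot v_j\ge-\lambda p_j(\tau)$, we have
$p_j(\tau')\ge v_j(t)-\lambda\delta p_j(\tau)$, and in particular
$p_j(\tau')\ge(1-\lambda\delta)p_j(\tau)$. Together these give
$v_j(t)\le p_j(\tau')/(1-\lambda\delta)\le e^{2\lambda\delta}p_j(\tau')$.

(c) The update intervals that end in $(s,t]$ lie within $[s-1,s+1]$. An update
raises a price by at most $\lambda$ times the revenue in its interval, so
$\sum_j(p_j(t)-p_j(s))\le2\lambda E$. By (b), $p_j(s)\le e^{4\lambda}p_j(t)$.
Now~\eqref{eq:mono} gives $F(\bp(t))-F(\bp(s))\le6\lambda E\le3\lambda M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) Take one buyer with budget $E$ and utility $\sum_jx_j$, and let $\br=0$. Then
$p_j^*=E/n$. Start from
\[
p_j=\frac{\lambda E(1-\lambda)^{j-1}}{1-(1-\lambda)^n},\qquad 1\le j\le n.
\]
These prices sum to $E$. All the money is spent on good $n$, whose price becomes
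$(1-\lambda)p_n+\lambda E=p_1$, while every other price $p_j$ becomes $p_{j+1}$. So
the prices are permuted cyclically forever. By the AM--GM inequality
$E/n\ge p_n(1-\lambda)^{-(n-1)/2}$, and thus the gap is
$E\log\frac{E}{np_n}\ge(n-1)\lambda E/2$.

For $n=2$ both prices are at least $2E/5$, so reserve prices of $E/4$ change
neither the run nor the equilibrium. They give $M=3E$ and $K=12$, and
$p_1-p_1^*=\frac{\lambda E}{2(2-\lambda)}\ge\lambda M/12$.

(b) Take two goods, $\br=0$, and one CES buyer with budget $2$, equal coefficients
and $c_i=c$. Then $\bp^*=(1,1)$. The prices keep the form
$(1+\delta_t,1-\delta_t)$, and we start from $\delta_0=\frac12$. By~\eqref{eq:ces},
the spending on good $1$ is $1+\tanh(c\operatorname{artanh}\delta_t)$. This is at
least $1+c\delta_t$, as $\tanh$ is concave on $[0,\infty)$. Hence
$\delta_{t+1}\ge(1-\mu)\delta_t$. For $c>0$ the gap is
\[
-\frac2c\log\frac{(1+\delta_t)^c+(1-\delta_t)^c}2
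\ge-\frac2c\log\Big(1-\frac{c(1-c)}2\delta_t^2\Big)\ge(1-c)\delta_t^2,
\]
because $\binom c{2k}<0$ for all $k\ge1$. For $c=0$ it is
$-\log(1-\delta_t^2)\ge\delta_t^2$.
\end{proof}

\end{document}
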